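\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\hth}{\hat\theta}
\newcommand{\bi}{\bar\iota}

\title{Variance-Dependent Regret Bounds for Linear Bandits:\\
A Short Proof and a Single Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

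\begin{document}
\maketitle

\begin{abstract}
\citet{zhao2023} proved that their efficient linear bandit algorithm \texttt{SAVE} has regret
$\tilde O\big(d\sqrt{\sum_{k\le K}\sigma_k^2}+dR+d\big)$, where $d$ is the dimension, $R$ bounds the
noise, and the variances $\sigma_k^2$ are unknown. We give a short, self-contained proof. It rests on
one inequality for ridge regression, which follows from the Sherman--Morrison formula and Ville's
inequality. The inequality proves the theorem for \texttt{SAVE} with its original parameters. It also
shows that the layers of \texttt{SAVE} and its successors are unnecessary: ordinary optimism with one
ellipsoid attains the same bound if each sample is weighted by roughly the reciprocal of its
uncertainty. As a by-product, the same estimator gives the variance-dependent horizon-free bound for
linear mixture MDPs, with no recursion over moments.
\end{abstract}

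\section{Introduction}

The minimax regret of a $d$-dimensional linear bandit over $K$ rounds is $d\sqrt K$ up to logarithmic
factors \citep{dani2008,abbasi2011}, whereas noiseless rewards allow regret $O(d)$. The main theorem of
\citet[Theorem~2.3]{zhao2023} connects these two regimes. It gives an efficient algorithm that is not
told the noise variances and has regret
\begin{equation}\label{eq:goal}
\tilde O\big(d\sqrt{\Var_K}+dR+d\big),\qquad \Var_K:=\sum_{k=1}^K\sigma_k^2 .
\end{equation}
The algorithm keeps one regression for each dyadic level of uncertainty. Its analysis applies
Freedman's inequality three times, runs an induction over confidence events, compares true and
estimated variances, and adds up the regret level by level. \citet{jun2024} later replaced arm
elimination by optimism, but kept the levels. This leaves a natural question:
\begin{center}
\emph{How much of this structure does the bound \eqref{eq:goal} need?}
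\end{center}

\subsection{Our Contributions}

We show that one regression and one potential function are enough. Table~\ref{tab} compares the
resulting analysis with the earlier ones.
\begin{itemize}
\item We bound the error of ridge regression in terms of the \emph{realized} noise
(Theorem~\ref{thm:conc}). The proof has no induction over confidence events. The same bound controls the
prediction errors, so the triangle inequality is all that is needed to replace noise by residuals.
\item We prove \eqref{eq:goal}, under the original assumptions and with the original failure
probability, for an optimistic algorithm with a single ellipsoid (Theorem~\ref{thm:one}). The whole
argument is in Appendices~\ref{app:conc}, \ref{app:one} and~\ref{app:aux}.
\item From the same inequality we prove the theorem for the unmodified \texttt{SAVE} algorithm
(Theorem~\ref{thm:save}). Both results allow the variances to depend on the history and on the action.
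\end{itemize}
Section~\ref{sec:mdp} extends the method to linear mixture MDPs. The bandit results do not depend on it.

\begin{table}[t]
\centering\small
\caption{Analyses that attain \eqref{eq:goal}. The number $L$ of levels is logarithmic in $K$.}
\label{tab}
\begin{tabular}{lccl}
\toprule
Analysis & Ellipsoids & Elimination & Source of the confidence radius\\
\midrule
\texttt{SAVE} \citep{zhao2023} & $L$ & Yes & Freedman, induction, variance comparison\\
\texttt{LOFAV} \citep{jun2024} & $L$ & No & Regret equality, recursively defined radii\\
\texttt{SAVE} (Theorem~\ref{thm:save}) & $L$ & Yes & Theorem~\ref{thm:conc}, triangle inequality\\
Algorithm~\ref{alg} (Theorem~\ref{thm:one}) & $1$ & No & Theorem~\ref{thm:conc}, triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\noindent\textbf{Heteroscedastic linear bandits.}
For known variances, \eqref{eq:goal} is due to \citet{zhou2022}. For unknown variances,
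\citet{zhang2021} and \citet{kim2022} gave inefficient algorithms with higher powers of $d$. The closest
works are \citet{zhao2023} and \citet{jun2024}. From the first we take the ideas that small elliptical
norms give a dimension-free radius, and that residuals can stand in for variances. The second already
allows random variances, uses online residuals, and starts from an exact identity for ridge regression
equivalent to \eqref{eq:identity} below.

\medskip\noindent\textbf{Uncertainty weighting.}
Weights inversely proportional to the uncertainty, with a cap, appear in \citet{he2022} and
\citet{zhou2022}. Our design matrix is a regularized form of the one that defines online $\ell_1$ Lewis
weights, and Lemma~\ref{lem:sum} is a version of the bound on their sum \citep{woodruff2023}. Related
weighted regressions are used for differential privacy \citep{chen2025,zhou2026}. The weights themselves
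are therefore not new. Our contribution is the observation that they adapt to unknown variances without
any layers.

\medskip\noindent\textbf{Self-normalized concentration.}
Expanding the self-normalized error one round at a time goes back at least to \citet{dani2008}.
Smoothing the norm is a standard device for vector martingales \citep{pinelis1994}, as is a pathwise
reduction to a scalar martingale \citep{rakhlin2017}. The inequality $x\le\log(1+x)+x^2$ is the usual
route to bounds in terms of realized squares \citep{cesa2007,fan2015}. Theorem~\ref{thm:conc} combines
these ideas. Recent Bennett-type inequalities such as that of \citet{janz2026} normalize by the
predictable covariance, which our learner cannot observe.

\paragraph{Notation.}
Throughout, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\|\cdot\|$ is the Euclidean or operator norm. We fix
$\delta\in(0,1)$ and set $\iota_k=\log(4k^2/\delta)\ge1$. The positive part of $x$ is $[x]_+$, and
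$[x]_{[0,1]}$ is the point of $[0,1]$ nearest to $x$. Constants in $O(\cdot)$ are absolute, and
$\tilde O(\cdot)$ also omits polylogarithmic factors in the problem parameters and $1/\delta$.

\section{Variance-Aware Learning for Linear Bandits}\label{sec:bandit}

\subsection{Problem Setup}

The model is that of \citet{zhao2023}. In round $k\le K$ the learner is shown a finite set
$\cD_k\subset\RR^d$, picks $a_k\in\cD_k$, and receives $r_k=\la a_k,\theta^*\ra+\epsilon_k$. We assume
$\|\theta^*\|\le1$, and that $\|a\|\le A$ and $|\la a,\theta^*\ra|\le1$ for all $a\in\cD_k$. Let $\cF_k$
be the history just before $r_k$ is revealed, including $\cD_k$ and $a_k$. For a known $R>0$,
\begin{equation}\label{eq:noise}
|\epsilon_k|\le R,\qquad \EE[\epsilon_k\mid\cF_k]=0,\qquad \EE[\epsilon_k^2\mid\cF_k]=\sigma_k^2 .
\end{equation}
Let $a_k^*$ maximize $\la a,\theta^*\ra$ over $\cD_k$. The gap in round $k$ is
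$\Delta_k=\la a_k^*-a_k,\theta^*\ra\le2$, and $\regret(K)=\sum_{k\le K}\Delta_k$.

\subsection{Technical Challenges}

The following informal calculation explains the proof. Give sample $k$ the weight $w_k^2$ in a ridge
regression with design matrix $\Sigma_k$, and call $u_k=\|a_k\|_{\Sigma_k^{-1}}$ its uncertainty. An
optimistic algorithm with confidence radius $\beta$ is governed by three relations:
\[
\regret(K)\lesssim\beta\sum_k u_k,\qquad
\sum_k w_k^2u_k^2\lesssim d,\qquad
\beta^2\approx\sum_k(w_k^2u_k\epsilon_k)^2 .
\]
For $w_k=1$, the second relation controls $\sum_ku_k^2$, and passing to $\sum_ku_k$ costs a factor
$\sqrt K$. Layers avoid this loss by handling each scale of $u_k$ separately. The choice $w_k^2=1/u_k$
avoids it directly. The second relation becomes $\sum_ku_k\lesssim d$, and the third becomes
$\beta^2\approx\sum_k\epsilon_k^2$. Together they give \eqref{eq:goal}. It remains to prove the third
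relation and to make its right side observable.

\subsection{A Concentration Inequality for Ridge Regression}

Let $\{\cF_k\}$ be any filtration. Let $x_k\in\RR^d$ be $\cF_k$-measurable and let
$y_k=\la x_k,\theta^*\ra+\eta_k$ be $\cF_{k+1}$-measurable. For $\lambda>0$ define
\begin{equation}\label{eq:ridge}
\Sigma_k=\lambda I+\sum_{i<k}x_ix_i^\top,\quad
\hth_k=\Sigma_k^{-1}\sum_{i<k}y_ix_i,\quad
\rho_k=\|x_k\|_{\Sigma_k^{-1}},\quad
g_k=\la x_k,\hth_k-\theta^*\ra .
\end{equation}
Our potential is the current estimation error plus the past prediction errors:
\[
P_k=\|\hth_k-\theta^*\|_{\Sigma_k}^2+\sum_{i<k}\frac{g_i^2}{1+\rho_i^2}.
\]

\begin{theorem}\label{thm:conc}
Let $\xi_k=\rho_k\eta_k$ and $S_k=\sum_{i<k}\xi_i^2$. Suppose that $\EE[\xi_k\mid\cF_k]=0$ and
$|\xi_k|\le b$ for a constant $b>0$. With probability at least $1-2\delta$, for all $k\ge1$,
\[
\sqrt{P_{k+1}}\le\sqrt\lambda\,\|\theta^*\|+3\sqrt{\iota_kS_{k+1}}+2b\,\iota_k .
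\]
\end{theorem}

Only the product $\rho_k\eta_k$ has to be bounded, which is what permits large weights. When $\rho_k$
and $\eta_k$ are bounded separately, Theorem~\ref{thm:conc} and Lemma~\ref{lem:squares} recover the
Freedman-type inequality of \citet[Theorem~2.1]{zhao2023} up to absolute constants.

\subsection{The Algorithms}

\subsubsection{Optimism with a Single Ellipsoid}

Algorithm~\ref{alg} uses the weight $1/u_k$, damped in the rounds where $u_k$ is large. With rank-one
updates of $\Sigma_k^{-1}$, round $k$ takes $O(|\cD_k|d^2)$ time.

\begin{algorithm}[ht]
\caption{Optimism with inverse-uncertainty weights}\label{alg}
Set $\iota=\iota_K$, $\kappa=72\iota$, $\Sigma_1=I$, $\hth_1=0$ and $\hat S_1=0$. For $k=1,\dots,K$:
\begin{enumerate}
\item Set $\beta_k=2+6\sqrt{\iota\hat S_k}+4R\iota$.
\item Play $a_k\in\arg\max_{a\in\cD_k}\la a,\hth_k\ra+\beta_k\|a\|_{\Sigma_k^{-1}}$ and receive $r_k$.
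\item Set $u_k=\|a_k\|_{\Sigma_k^{-1}}$ and $w_k=\big(u_k(1+\kappa u_k)\big)^{-1/2}$, with $w_k=0$ if
$a_k=0$.
\item Add the sample $(x_k,y_k)=(w_ka_k,w_kr_k)$ to the regression \eqref{eq:ridge}, with $\lambda=1$.
\item Set $\hat\xi_k=w_k^2u_k\big(r_k-\la a_k,\hth_k\ra\big)$ and $\hat S_{k+1}=\hat S_k+\hat\xi_k^2$.
\end{enumerate}
\end{algorithm}

\subsubsection{The \texttt{SAVE} Algorithm}

We restate the algorithm of \citet{zhao2023}. Given $\alpha\in(0,1)$, let
$L=\lceil\log_2(1/\alpha)\rceil$ and $\bi_k=\log(4k^2L/\delta)$. Before round $k$, layer
$\ell\in\{1,\dots,L\}$ holds a set $\Psi_{k,\ell}$ of past rounds, initially empty, and a radius
$\beta_{k,\ell}$, initially $2^{1-\ell}$. Its regression is
\[
\Sigma_{k,\ell}=4^{-\ell}I+\sum_{i\in\Psi_{k,\ell}}w_i^2a_ia_i^\top,\qquad
\hth_{k,\ell}=\Sigma_{k,\ell}^{-1}\sum_{i\in\Psi_{k,\ell}}w_i^2r_ia_i .
\]
Round $k$ starts at $\ell=1$ with $\cA_{k,1}=\cD_k$. With
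$U=\max_{a\in\cA_{k,\ell}}\|a\|_{\Sigma_{k,\ell}^{-1}}$, the first applicable rule is used.
\begin{enumerate}
\item[(a)] If $U\le\alpha$, play a maximizer of
$\la a,\hth_{k,\ell}\ra+\beta_{k,\ell}\|a\|_{\Sigma_{k,\ell}^{-1}}$ over $\cA_{k,\ell}$ and store nothing.
\item[(b)] If $U\le2^{-\ell}$, go to layer $\ell+1$. The set $\cA_{k,\ell+1}$ consists of the
$a\in\cA_{k,\ell}$ for which $\la a,\hth_{k,\ell}\ra$ is within $2^{1-\ell}\beta_{k,\ell}$ of its maximum
over $\cA_{k,\ell}$.
\item[(c)] Otherwise play some $a_k\in\cA_{k,\ell}$ with $\|a_k\|_{\Sigma_{k,\ell}^{-1}}>2^{-\ell}$, and
store round $k$ in layer $\ell$ with weight $w_k=2^{-\ell}/\|a_k\|_{\Sigma_{k,\ell}^{-1}}<1$.
\end{enumerate}
Since $2^{-L}\le\alpha$, an action is played by layer $L$. A layer changes only when it stores a round
$k$. Its radius then becomes
\begin{equation}\label{eq:savebeta}
\beta_{k+1,\ell}=2^{-\ell}\Big(16\sqrt{\big(8\hat v+6R^2\bi_{k+1}+16\cdot4^{-\ell}\big)\bi_k}
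+6R\bi_k+2\Big),
\end{equation}
where
\begin{equation}\label{eq:savevar}
\hat v=\begin{cases}
\sum_{i\in\Psi_{k+1,\ell}}w_i^2\big(r_i-\la a_i,\hth_{k+1,\ell}\ra\big)^2
 &\text{if }2^\ell\ge64\sqrt{\bi_{k+1}},\\
R^2|\Psi_{k+1,\ell}|&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{Regret Bounds}

\begin{theorem}\label{thm:one}
With probability at least $1-3\delta$, Algorithm~\ref{alg} satisfies
\[
\regret(K)\le8d\log(1+AK)\Big(13\sqrt{\iota\Var_K}+15R\iota+75\iota\Big),
\qquad \iota=\log(4K^2/\delta).
\]
\end{theorem}

\begin{theorem}[Main theorem of \citealp{zhao2023}]\label{thm:save}
Run \texttt{SAVE} with $\alpha=1/(RK^{3/2})<1$. With probability at least $1-3\delta$,
\[
\regret(K)=\tilde O\big(d\sqrt{\Var_K}+dR+d+\alpha K\big).
\]
\end{theorem}

\begin{remark}
The condition $\alpha<1$ says only that \texttt{SAVE} has at least one layer. The term
$\alpha K=1/(R\sqrt K)$ is at most $1$ once $K\ge R^{-2}$, and the original statement absorbs it. We
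display it because it cannot be dropped if $R$ is allowed to vanish faster than $K^{-1/2}$. Indeed, take
$d=1$, $\theta^*=1$, no noise, and $\cD_k=\{0,-\alpha/2\}$. Rule (a) then plays $-\alpha/2$ in every
round, so the regret is $\alpha K/2$. Theorem~\ref{thm:one} gives \eqref{eq:goal} for every $R>0$.
\end{remark}

\section{Extension to Linear Mixture MDPs}\label{sec:mdp}

\subsection{Problem Setup}

Consider $K$ episodes of a time-homogeneous MDP with state space $\cS$, finitely many actions, horizon
$H$ and a known reward function $r\ge0$. The total reward of every trajectory is at most $1$, so the
value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ take values in $[0,1]$. Write $[\PP V](s,a)$ and
$[\VV V](s,a)$ for the mean and variance of $V$ at the next state.

In a linear mixture MDP, $[\PP V](s,a)=\la\phi_V(s,a),\theta^*\ra$ for every $V:\cS\to[0,1]$, where the
features $\phi_V$ are known. After rescaling, $\|\theta^*\|\le1$ and $\|\phi_V\|\le A$. If episode $k$
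uses policy $\pi_k$ and visits the pairs $(s_h^k,a_h^k)$, set
\[
\regret(K)=\sum_k\big(V_1^*-V_1^{\pi_k}\big)(s_1^k),\qquad
\Var_K^*=\sum_{k,h}[\VV V_{h+1}^*](s_h^k,a_h^k).
\]

\subsection{The Proposed Algorithm}

We use the estimator of Algorithm~\ref{alg} for value-targeted regression \citep{ayoub2020}. It runs with
$R=1$ for $KH$ rounds, indexed by $(k,h)$. At the start of episode $k$, set $V_{k,H+1}=0$ and compute,
for $h=H,\dots,1$,
\[
Q_{k,h}=\Big[r+\la\phi_{V_{k,h+1}},\hth_{k,1}\ra
+\beta_{k,1}\|\phi_{V_{k,h+1}}\|_{\Sigma_{k,1}^{-1}}\Big]_{[0,1]},\qquad
V_{k,h}=\max_aQ_{k,h}(\cdot,a).
\]
The policy $\pi_k$ is greedy for these functions. Let
$I_{k,h}=\mathbf 1\{\det\Sigma_{k,h}\le4\det\Sigma_{k,1}\}$, the truncation used in the analyses of
\citet{zhou2022} and \citet{zhao2023}. In round $(k,h)$, the estimator receives the action vector
$I_{k,h}\phi_{V_{k,h+1}}(s_h^k,a_h^k)$ and the reward $I_{k,h}V_{k,h+1}(s_{h+1}^k)$.

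\subsection{Regret Bounds}

\begin{theorem}\label{thm:mdp}
With probability at least $1-5\delta$, this algorithm has
$\regret(K)=\tilde O\big(d\sqrt{\Var_K^*}+d^2\big)$.
\end{theorem}

\begin{remark}
\citet{zhao2023} prove this rate for a different, layered algorithm, \texttt{UCRL-AVE}, by a recursion
over moments of order $2^m$. Lemma~\ref{lem:mdp} replaces that recursion. It adapts an idea of
\citet{chen2021}, who use $\Var(X^2)\le4\Var(X)$ for $|X|\le1$.
\end{remark}

\section{Conclusion and Future Work}

The bound \eqref{eq:goal} follows from the textbook analysis of optimism once the samples are weighted
by inverse uncertainty and the radius is computed from the residuals. The inequality behind this also
gives a short analysis of \texttt{SAVE}. The argument depends on an exact identity for least squares,
and we do not know whether it has an analogue for general function classes.

\appendix

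\section{Proof of Theorem \ref{thm:conc}}\label{app:conc}

\begin{proof}
Let $z_k=\Sigma_k(\hth_k-\theta^*)=-\lambda\theta^*+\sum_{i<k}\eta_ix_i$. Then
$\|z_k\|_{\Sigma_k^{-1}}=\|\hth_k-\theta^*\|_{\Sigma_k}$ and $g_k=x_k^\top\Sigma_k^{-1}z_k$. By the
Sherman--Morrison formula,
\begin{equation}\label{eq:identity}
\|z_{k+1}\|^2_{\Sigma_{k+1}^{-1}}-\|z_k\|^2_{\Sigma_k^{-1}}
=2g_k\eta_k+\rho_k^2\eta_k^2-\frac{(g_k+\rho_k^2\eta_k)^2}{1+\rho_k^2}
=\frac{2g_k\eta_k+\xi_k^2-g_k^2}{1+\rho_k^2}.
\end{equation}
Put $c_k=g_k/(\rho_k(1+\rho_k^2))$, with $c_k=0$ if $x_k=0$. This variable is $\cF_k$-measurable. By
\eqref{eq:identity} and the Cauchy--Schwarz inequality, respectively,
\[
P_{k+1}-P_k\le2c_k\xi_k+\xi_k^2,\qquad |c_k|\le\sqrt{P_k}.
\]

Fix $\tau\ge2b$, and let $\Phi_k=\sqrt{\tau^2+P_k}$ and $X_k=c_k\xi_k/(\tau\Phi_k)$. Then
$|X_k|\le|\xi_k|/\tau\le1/2$ and $\EE[X_k\mid\cF_k]=0$. Hence $M_k(\tau)=\prod_{i\le k}(1+X_i)$ is a
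positive martingale with $M_0(\tau)=1$. Moreover,
\[
\Phi_{k+1}-\Phi_k\le\frac{P_{k+1}-P_k}{2\Phi_k}\le\tau X_k+\frac{\xi_k^2}{2\tau}
\le\tau\log(1+X_k)+\frac{3\xi_k^2}{2\tau},
\]
where the first step is concavity of the square root, the second uses $\Phi_k\ge\tau$, and the third
uses $x\le\log(1+x)+x^2$ for $x\ge-1/2$. Summing, with $\Phi_1\le\tau+\sqrt\lambda\|\theta^*\|$, gives
\begin{equation}\label{eq:tau}
\sqrt{P_{k+1}}\le\sqrt\lambda\|\theta^*\|+\tau\big(1+\log M_k(\tau)\big)+\frac{3S_{k+1}}{2\tau}.
\end{equation}

By Ville's inequality (Lemma~\ref{lem:ville}) and $\sum_jj^{-2}\le2$, with probability at least
$1-2\delta$ we have $M_k(2bj)\le j^2/\delta$ for all integers $j,k\ge1$. On this event fix $k$, and take
the least $j\ge1$ for which $\tau=2bj$ is at least $\sqrt{S_{k+1}/\iota_k}$. Since $S_{k+1}\le kb^2$, we
have $j\le k$, and so $1+\log M_k(\tau)\le\iota_k$. Minimality gives
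$\tau\le\sqrt{S_{k+1}/\iota_k}+2b$. The last two terms of \eqref{eq:tau} therefore add up to at most
$\frac52\sqrt{\iota_kS_{k+1}}+2b\iota_k$.
\end{proof}

\section{Proofs from Section \ref{sec:bandit}}

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

In Algorithm~\ref{alg} we have $\eta_k=w_k\epsilon_k$ and $\rho_k=w_ku_k$. The choice of $w_k$ gives
\begin{equation}\label{eq:facts}
\rho_k^2=\frac{u_k}{1+\kappa u_k}\le\frac1\kappa,\qquad
\xi_k=w_k^2u_k\,\epsilon_k,\qquad 0\le w_k^2u_k\le1,\qquad
\hat\xi_k=\xi_k-\rho_kg_k .
\end{equation}
The next two lemmas hold for any $\cF_k$-measurable actions with $\|a_k\|\le A$, whether or not Step~2
selects them.

\begin{lemma}\label{lem:radius}
With probability at least $1-3\delta$, for all $k\le K$,
\[
\|\hth_k-\theta^*\|_{\Sigma_k}\le\beta_k\le\bar\beta:=3+13\sqrt{\iota\Var_K}+15R\iota .
\]
\end{lemma}

\begin{proof}
Let $B_k=1+3\sqrt{\iota S_k}+2R\iota$. By Theorem~\ref{thm:conc} with $b=R$, and since $P_1\le1$, with
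probability at least $1-2\delta$ we have $\sqrt{P_k}\le B_k$ for all $k\le K$. The triangle inequality
in $\RR^{k-1}$ and \eqref{eq:facts} then give
\[
|\beta_k-2B_k|=6\sqrt\iota\,\Big|\sqrt{\hat S_k}-\sqrt{S_k}\Big|
\le6\sqrt{\iota\sum_{i<k}\rho_i^2g_i^2}
\le6\sqrt{\frac{2\iota P_k}{\kappa}}=\sqrt{P_k}\le B_k,
\]
where we used $\rho_i^2(1+\rho_i^2)\le2/\kappa$. Hence $\sqrt{P_k}\le B_k\le\beta_k\le3B_k$. By
Lemma~\ref{lem:squares}, with probability at least $1-\delta$ we also have
$S_k\le\sum_{i\le K}\epsilon_i^2\le2\Var_K+R^2\iota$, which gives $3B_k\le\bar\beta$.
\end{proof}

\begin{lemma}\label{lem:sum}
$\sum_{k\le K}\rho_k^2\le2\log\det\Sigma_{K+1}\le4d\log(1+AK)$.
\end{lemma}

\begin{proof}
Let $m_k=\|\Sigma_k\|^{1/2}$. Since $\|a_k\|\le m_ku_k$ and $w_k^2u_k\le1$,
\[
m_{k+1}^2\le m_k^2+w_k^2\|a_k\|^2\le m_k^2+Am_k\le(m_k+A)^2 .
\]
Thus $m_{K+1}\le1+AK$, and Lemma~\ref{lem:det} applies.
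\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
On the event of Lemma~\ref{lem:radius}, the choice of $a_k$ gives
\[
\la a_k^*,\theta^*\ra\le\la a_k^*,\hth_k\ra+\beta_k\|a_k^*\|_{\Sigma_k^{-1}}
\le\la a_k,\hth_k\ra+\beta_ku_k\le\la a_k,\theta^*\ra+2\bar\beta u_k .
\]
So $\Delta_k\le2\bar\beta u_k$. Add $\kappa u_k\Delta_k\le2\kappa u_k$ and divide by $1+\kappa u_k$ to get
$\Delta_k\le2(\bar\beta+\kappa)\rho_k^2$. By Lemma~\ref{lem:sum},
$\regret(K)\le8d\log(1+AK)(\bar\beta+\kappa)$. The claim follows because $3+\kappa\le75\iota$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:save}}

\begin{proof}
For each layer $\ell$, apply Theorem~\ref{thm:conc} with $\lambda=4^{-\ell}$ and with $\delta/L$ in place
of $\delta$. Take $(x_k,\eta_k)=(w_ka_k,w_k\epsilon_k)$ if round $k$ is stored in layer $\ell$, and
$(0,0)$ otherwise. Both the storing decision and $w_k$ are $\cF_k$-measurable. Stored rounds have
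$\rho_k=2^{-\ell}$, so we may take $b=2^{-\ell}R$. We work on the intersection of these $L$ events with
that of Lemma~\ref{lem:squares}, which has probability at least $1-3\delta$.

\medskip\noindent\emph{The radii are valid.}
We claim that $\|\hth_{k,\ell}-\theta^*\|_{\Sigma_{k,\ell}}\le\beta_{k,\ell}$ for all $k$ and $\ell$.
This holds initially, so suppose that layer $\ell$ has just stored round $k$. Write
$D=\|\hth_{k+1,\ell}-\theta^*\|_{\Sigma_{k+1,\ell}}$ and
$v=\sum_{i\in\Psi_{k+1,\ell}}w_i^2\epsilon_i^2$. Theorem~\ref{thm:conc} gives
\[
D\le2^{-\ell}\big(1+3\sqrt{\bi_kv}+2R\bi_k\big).
\]
In the first case of \eqref{eq:savevar}, the triangle inequality gives $\sqrt v\le\sqrt{\hat v}+D$, and
$3\cdot2^{-\ell}\sqrt{\bi_k}\le1/2$. In the second case, $v\le\hat v$. In both cases,
$D\le2^{-\ell}(2+6\sqrt{\bi_k\hat v}+4R\bi_k)\le\beta_{k+1,\ell}$.

\medskip\noindent\emph{The radii are small.}
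Let $\bi=\bi_{K+1}$ and $B=\sqrt{\bi\,\Var_K}+(R+1)\bi$. In the first case of \eqref{eq:savevar},
comparing the ridge objective at its minimizer and at $\theta^*$ gives $\hat v\le v+1$. Also
$v\le\min\{R^2K,\,2\Var_K+R^2\bi\}$. In the second case, $\hat v\le R^2K$. So \eqref{eq:savebeta} yields
\begin{equation}\label{eq:small}
\beta_{k,\ell}=O\big(\bi(R\sqrt K+1)\big)\ \text{ for all }\ell,\qquad
\beta_{k,\ell}=O(2^{-\ell}B)\ \text{ if }2^\ell\ge64\sqrt{\bi}.
\end{equation}

\medskip\noindent\emph{Summing the gaps.}
When rule (b) is used at layer $\ell$, every estimated reward in $\cA_{k,\ell}$ is accurate to within
$2^{-\ell}\beta_{k,\ell}$. Hence $a_k^*$ is never eliminated, and every action in $\cA_{k,\ell+1}$ has gap
at most $4\cdot2^{-\ell}\beta_{k,\ell}$.

Consider a round stored in layer $\ell$. If $2^{\ell-1}\ge64\sqrt{\bi}$, this observation at layer
$\ell-1$ and \eqref{eq:small} give $\Delta_k=O(4^{-\ell}B)$. Otherwise $4^\ell=O(\bi)$, and the same
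bound follows from $\Delta_k\le2$. By Lemma~\ref{lem:det},
$4^{-\ell}|\Psi_{K+1,\ell}|\le2d\log(1+4^\ell KA^2)$.

Every other round ends with rule (a) at some layer $\ell$, and optimism gives
$\Delta_k\le2\alpha\beta_{k,\ell}$. Altogether,
\[
\regret(K)=O\Big(dLB\log(1+4^LKA^2)+\alpha K\,\bi\,(R\sqrt K+1)\Big).
\]
Since $\alpha RK^{3/2}=1$, this is the stated bound.
\end{proof}

\section{Proofs from Section \ref{sec:mdp}}

In a term indexed by $(k,h)$, the functions $r$, $\PP V$ and $\VV V$ are evaluated at $(s_h^k,a_h^k)$. Let
$G=\sum_k(1-I_{k,H})$. Each episode counted by $G$ multiplies the determinant by more than $4$, so
$G=\tilde O(d)$ by Lemma~\ref{lem:sum}.

\begin{lemma}\label{lem:mdp}
Let $W_{k,h}:\cS\to[0,1]$ be determined at the start of episode $k$, with $W_{k,H+1}=0$. Put
$e_{k,h}=[W_{k,h}(s_h^k)-\PP W_{k,h+1}]_+$. With probability at least $1-\delta$,
\[
\sum_kW_{k,1}(s_1^k)+\frac12\sum_{k,h}I_{k,h}\VV W_{k,h+1}
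\le3\sum_{k,h}I_{k,h}e_{k,h}+2G+18\log(1/\delta).
\]
\end{lemma}

\begin{proof}
The function $f(x)=x+x^2$ is increasing and $3$-Lipschitz on $[0,1]$. With $F_{k,h}=f\circ W_{k,h}$,
\[
\PP F_{k,h+1}=f(\PP W_{k,h+1})+\VV W_{k,h+1}\ge F_{k,h}(s_h^k)-3e_{k,h}+\VV W_{k,h+1}.
\]
Let $Z_{k,h}=I_{k,h}\big(\PP F_{k,h+1}-F_{k,h+1}(s_{h+1}^k)\big)$. The stages with $I_{k,h}=1$ form a
nonempty initial segment of the episode. The value of $F$ after this segment is $0$ if $I_{k,H}=1$, and
at most $2$ otherwise. Summing over the segment therefore gives
\begin{equation}\label{eq:tele}
W_{k,1}(s_1^k)+\sum_hI_{k,h}\VV W_{k,h+1}\le\sum_h\big(Z_{k,h}+3I_{k,h}e_{k,h}\big)+2(1-I_{k,H}).
\end{equation}
The $Z_{k,h}$ are martingale differences bounded by $2$. Their conditional variances are at most
$9I_{k,h}\VV W_{k,h+1}$, because $f$ is $3$-Lipschitz. Since $e^x\le1+x+x^2$ for $|x|\le1$, the partial
products of $\exp(Z_{k,h}/18-I_{k,h}\VV W_{k,h+1}/36)$ form a supermartingale. So, with probability at
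least $1-\delta$,
\[
\sum_{k,h}Z_{k,h}\le\frac12\sum_{k,h}I_{k,h}\VV W_{k,h+1}+18\log(1/\delta).
\]
Insert this into the sum of \eqref{eq:tele} over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
The estimator's noise satisfies \eqref{eq:noise} with $R=1$, and its total variance is
$T=\sum_{k,h}I_{k,h}\VV V_{k,h+1}$. We work on the event of Lemma~\ref{lem:radius}, where now
$\bar\beta=\tilde O(\sqrt T+1)$. We also assume the events of Lemma~\ref{lem:mdp} for
$W_{k,h}=[V_{k,h}-V_h^*]_+$ and for $W_{k,h}=[V_{k,h}-V_h^{\pi_k}]_+$. All three hold with probability at
least $1-5\delta$.

The confidence bound gives $Q_{k,h}\ge\min\{1,r+\PP V_{k,h+1}\}$ at every state and action. By backward
induction $V_{k,h}\ge V_h^*\ge V_h^{\pi_k}$, so the positive parts in both choices of $W$ can be dropped.
Define
\[
E_{k,h}=I_{k,h}\big[V_{k,h}(s_h^k)-r-\PP V_{k,h+1}\big]_+,\qquad E=\sum_{k,h}E_{k,h}.
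\]
The Bellman equations give $I_{k,h}e_{k,h}\le E_{k,h}$ for both choices of $W$. Lemma~\ref{lem:mdp} and
$\VV(V+V')\le2\VV V+2\VV V'$ then yield
\begin{equation}\label{eq:two}
T\le2\Var_K^*+12E+\tilde O(d),\qquad \regret(K)\le3E+\tilde O(d).
\end{equation}

If $I_{k,h}=1$, the eigenvalues of $\Sigma_{k,1}^{-1/2}\Sigma_{k,h}\Sigma_{k,1}^{-1/2}$ are at least $1$
and have product at most $4$. Thus $\Sigma_{k,h}\preceq4\Sigma_{k,1}$, and the confidence bound gives
\[
E_{k,h}\le\min\{1,4\bar\beta u_{k,h}\}\le(4\bar\beta+\kappa)\rho_{k,h}^2 .
\]
By Lemma~\ref{lem:sum} and \eqref{eq:two},
$E\le\tilde O(d)\big(\sqrt{\Var_K^*}+\sqrt E+\sqrt d\big)$. Solving this inequality gives
$E=\tilde O\big(d\sqrt{\Var_K^*}+d^2\big)$, and the second part of \eqref{eq:two} finishes the proof.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

All three facts below are standard. The first is the only probabilistic result that we quote without
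proof.

\begin{lemma}[\citealp{ville1939}]\label{lem:ville}
If $(M_k)_{k\ge0}$ is a nonnegative supermartingale with $M_0=1$, then
$\Pr(\sup_kM_k\ge t)\le1/t$ for every $t>0$.
\end{lemma}

\begin{lemma}[Elliptical potential; see \citealp{abbasi2011}]\label{lem:det}
In \eqref{eq:ridge}, suppose that $\rho_k\le1$ for all $k\le K$. Then
$\sum_{k\le K}\rho_k^2\le2\log\det(\Sigma_{K+1}/\lambda)\le2d\log(\|\Sigma_{K+1}\|/\lambda)$.
\end{lemma}

\begin{proof}
We have $\det\Sigma_{k+1}=(1+\rho_k^2)\det\Sigma_k$, and $x\le2\log(1+x)$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:squares}
Under \eqref{eq:noise}, with probability at least $1-\delta$, for all $k$,
$\sum_{i\le k}\epsilon_i^2\le2\sum_{i\le k}\sigma_i^2+R^2\log(1/\delta)$.
\end{lemma}

\begin{proof}
Since $e^x\le1+2x$ on $[0,1]$, we have $\EE[e^{\epsilon_i^2/R^2}\mid\cF_i]\le e^{2\sigma_i^2/R^2}$. Apply
Lemma~\ref{lem:ville} to $\exp\big(\sum_{i\le k}(\epsilon_i^2-2\sigma_i^2)/R^2\big)$.
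\end{proof}

\end{document}
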